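# A TWO-THIRDS POWER LAW FOR THE WORST-CASE GAIN OF NONNEGATIVE WEIGHTS IN THE STEADY-STATE MODEL OF DIFFUSION RLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion RLS exchanges data and then estimates in every iteration, so a node is influenced by new measurements taken up to two hops away. We ask how much of this reach can be turned into accuracy by choosing the weights. Suppose that every node has at least $n$ nodes within two hops, that all nodes have the same data statistics, and that the forgetting factor $\lambda<1$ is fixed. In the steady-state model of Cattivelli, Lopes and Sayed, pooling the two-hop data divides the mean-square deviation (MSD) of an isolated node by at least $n$. We show that on the worst network the best nonnegative weights divide it by $n^{2/3}$, up to a logarithmic factor. If the data-sharing matrix is doubly stochastic, as the original algorithm requires, the worst-case gain is only a constant, even when $n$ is a fifth of the network size. With i.i.d. regressors, the lower bounds on the MSD also hold for the actual recursion, without the model's ergodicity approximation. With Gaussian regressors, so does the upper bound for the variant that averages local least-squares estimates.

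## 1. INTRODUCTION

The diffusion recursive least-squares (RLS) algorithm of [1] lets $N$ nodes estimate a common parameter through two local exchanges per iteration. Measurements are shared and weighted by a matrix $C$, and the updated estimates are then averaged with a matrix $A$. Both matrices are nonnegative, and $C$ is required to be doubly stochastic. The steady-state MSD was derived in [1] under an ergodicity approximation and compared with that of the global solution.

The same two exchanges could deliver to each node all new data within two hops, if the messages were allowed to be long. Diffusion keeps them short by having each node form one estimate for all of its neighbors. This raises two questions:

- Normalization: What does it cost to require that $C$ be doubly stochastic?
- Short messages: With the best possible weights, how close does diffusion come to pooling the two-hop data?

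Several earlier works bear on these questions. In [2, 3], weights are optimized numerically for a given network. In [4, 5], suitable weights are shown to match centralized LMS performance when the network is fixed and the step-size tends to zero. In [7], exchanging estimates is compared with an oracle that receives all data as fast as the links permit, and is found to match it only on certain topologies. The closest result we know is [6]. It shows that the exact averaging matrix cannot always be factored into as many graph-supported matrices as the diameter of the graph, even with signed entries. That result rules out exact equality, but does not say how large the loss can be.

We determine the worst-case size of the loss for nonnegative weights, identical node statistics and a fixed forgetting factor $\lambda<1$. Let $n$ be the size of the smallest two-hop neighborhood. In the model of [1] we prove the following.

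- A doubly stochastic $C$ can cost a factor of order $N$, whatever the choice of $A$ (Theorem 1).
- With the row sums of $C$ left free, there are networks on which no weights give a gain above order $n^{2/3}$. There are also networks with $n\ge N/5$ on which all weights lose a factor of order $N^{1/6}$ against the global solution (Theorem 2).
- With the row sums of $C$ left free, every network has weights that give all nodes a gain of order at least $n^{2/3}/\ln n$ (Theorem 3).

The actual recursion can behave very differently from its approximation, and may even diverge [8]. We therefore also prove our lower bounds for the actual recursion with i.i.d. regressors. Without the approximation, our general upper bound is proved for the clustered scheme of [1, Sec. 2.2] with Gaussian regressors.

## 2. THE WEIGHT DESIGN PROBLEM

### 2.1. Diffusion and Clustered Estimates

The network is a connected undirected graph on $N$ nodes. We write $\mathcal N_k$ for the set consisting of node $k$ and its neighbors, and define

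$$\mathcal B_k=\bigcup_{l\in\mathcal N_k}\mathcal N_l,\qquad n=\min_k|\mathcal B_k|.$$

Node $k$ observes $d_k(i)=u_{k,i}w^o+v_k(i)$, where $u_{k,i}$ is a real row vector of length $M$.

We call the $N\times N$ matrices $A$ and $C$ *admissible* if they are nonnegative, each of their columns sums to one, and $A_{l,k}=C_{l,k}=0$ for $l\notin\mathcal N_k$. The algorithm of [1] also imposes $C\mathbb 1=\mathbb 1$. We impose this only where stated.

Fix $0<\lambda<1$ and $\Pi>0$, and start from $w_{k,-1}=0$ and $P_{k,-1}=\Pi^{-1}$. With $\sigma^2$ denoting the noise variance, diffusion RLS is

$$\begin{aligned}
P_{l,i}^{-1}&=\lambda P_{l,i-1}^{-1}+\sigma^{-2}\sum_s C_{s,l}\,u_{s,i}^Tu_{s,i},\\
P_{l,i}^{-1}\psi_{l,i}&=\lambda P_{l,i-1}^{-1}w_{l,i-1}+\sigma^{-2}\sum_s C_{s,l}\,u_{s,i}^Td_s(i),\\
w_{k,i}&=\sum_lA_{l,k}\psi_{l,i}.
\end{aligned}\tag{1}$$

The *clustered scheme* uses $\psi_{l,i-1}$ in place of $w_{l,i-1}$ in the second line, with $\psi_{l,-1}=0$. Each $\psi_{l,i}$ is then an exact local least-squares estimate.

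Our benchmark is the *two-hop estimate*, in which node $k$ runs RLS on all data from $\mathcal B_k$. Formally, it corresponds to $A=I$ with column $k$ of $C$ uniform on $\mathcal B_k$. This choice is not admissible, but it can be realized in two exchanges by forwarding raw data.

### 2.2. Data Model

**Assumption 1** *The regressors are i.i.d. over nodes and time, with zero mean and covariance $R_u>0$. The noise samples are i.i.d. with zero mean and variance $\sigma^2>0$, and are independent of the regressors.*

Since the columns of $C$ sum to one, $\mathrm EP_{l,i}^{-1}$ tends to $R_u/((1-\lambda)\sigma^2)$. The analysis in [1] rests on the following approximation, which we use only where stated.

**Assumption 2** *In the error recursion, $P_{l,i}$ is replaced by $(1-\lambda)\sigma^2R_u^{-1}$ for all large $i$.*

Let $e_k$ be the $k$th unit vector. All of our bounds are expressed through

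$$\gamma_k=\|CAe_k\|^2,\qquad \bar\gamma=\frac1N\sum_k\gamma_k .\tag{2}$$

The vector $CAe_k$ is a probability vector on $\mathcal B_k$. Hence $1/|\mathcal B_k|\le\gamma_k\le1$, and $1/\gamma_k$ is the effective number of new measurements that node $k$ uses.

### 2.3. Performance in the Steady-State Model

The error $\tilde w_{k,i}=w_{k,i}-w^o$ of (1) satisfies

$$\tilde w_{k,i}=\sum_lA_{l,k}P_{l,i}\Big[\lambda P_{l,i-1}^{-1}\tilde w_{l,i-1}+\sigma^{-2}\sum_sC_{s,l}u_{s,i}^Tv_s(i)\Big].\tag{3}$$

Under Assumption 2, the vector $u_{s,i-j}^Tv_s(i-j)$ enters $\tilde w_{k,i}$ with coefficient $(1-\lambda)\lambda^j(CA^{j+1})_{s,k}R_u^{-1}$. These vectors are uncorrelated, so

$$\mathrm{MSD}_k=(1-\lambda)^2\sigma^2\,\mathrm{Tr}(R_u^{-1})\sum_{j\ge0}\lambda^{2j}\|CA^{j+1}e_k\|^2 .$$

This is formula (15) of [1]. Its derivation does not use $C\mathbb 1=\mathbb 1$. Dividing by the MSD of an isolated node gives

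$$\rho_k=(1-\lambda^2)\sum_{j\ge0}\lambda^{2j}\|CA^{j+1}e_k\|^2 .\tag{4}$$

The *gain* of node $k$ is $1/\rho_k$. The two-hop estimate has gain $|\mathcal B_k|\ge n$, and the global solution has gain $N$.

The term $j=0$ in (4) is $(1-\lambda^2)\gamma_k$. Moreover, each vector $CA^{j+1}e_k$ is a convex combination of the vectors $CAe_l$. This gives the following bounds.

**Lemma 1** *Under Assumptions 1 and 2, admissible weights satisfy $(1-\lambda^2)\gamma_k\le\rho_k\le\max_l\gamma_l$.*

### 2.4. Performance Without the Approximation

We now drop Assumption 2 and begin with a lower bound. In both the diffusion and the clustered scheme, the noise at time $i$ contributes $\sigma^{-2}\sum_sQ_su_{s,i}^Tv_s(i)$ to $\tilde w_{k,i}$, where $Q_s=\sum_lC_{s,l}A_{l,k}P_{l,i}$. Conditioning on the regressors and the earlier noise gives

$$\mathrm E\|\tilde w_{k,i}\|^2\ge\sigma^{-2}\sum_s\mathrm E\|Q_su_{s,i}^T\|^2 .$$

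Write $u=u_{s,i}$ and suppose that $u\neq0$. By the Cauchy–Schwarz inequality,

$$\|Q_su^T\|\ge \frac{uQ_su^T}{\|u\|},\qquad uP_{l,i}u^T\ge\frac{\|u\|^4}{uP_{l,i}^{-1}u^T}.$$

From the first line of (1),

$$\sigma^2\,\mathrm E[uP_{l,i}^{-1}u^T\mid u]\le D_i(u):=\sigma^2\lambda^{i+1}u\Pi u^T+\|u\|^4+\frac{uR_uu^T}{1-\lambda}.$$

Jensen's inequality, applied to the square and to the reciprocal, now yields

$$\mathrm E\big[\|Q_su^T\|^2\mid u\big]\ge (CA)_{s,k}^2\,\sigma^4\|u\|^6/D_i(u)^2 .$$

We sum over $s$ and let $i\to\infty$. By monotone convergence, the lower limit of the MSD is at least $\kappa\sigma^2\gamma_k$, where

$$\kappa=\mathrm E\,\frac{\|u\|^6}{\big(\|u\|^4+uR_uu^T/(1-\lambda)\big)^2}>0.$$

The integrand is taken to be zero at $u=0$.

For an upper bound, consider the clustered scheme with Gaussian regressors. Its local errors are

$$\psi_{l,i}-w^o=-\lambda^{i+1}P_{l,i}\Pi w^o+\sigma^{-2}P_{l,i}\sum_{j\le i}\lambda^{i-j}\sum_sC_{s,l}u_{s,j}^Tv_s(j).\tag{5}$$

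Let $\nu=M+8$, and let $Y_s$ be the sum of $u_{s,j}^Tu_{s,j}$ over the last $\nu$ instants. For $i\ge\nu$ we have $P_{l,i}^{-1}\ge\sigma^{-2}\lambda^\nu\sum_sC_{s,l}Y_s$. The smallest eigenvalue is concave and the reciprocal is convex, so

$$\|P_{l,i}\|\le\sigma^2\lambda^{-\nu}\sum_sC_{s,l}\,\mathrm{Tr}(Y_s^{-1}).$$

Each diagonal entry of the inverse Wishart matrix $Y_s^{-1}$ is a constant divided by a chi-square variable with nine degrees of freedom. It therefore has a finite fourth moment. Thus $(\mathrm E\|P_{l,i}\|^4)^{1/4}\le\sigma^2\beta$ for a constant $\beta$ that does not depend on the network or the weights.

It follows that the first term of (5) vanishes in mean square. By the Minkowski and Hölder inequalities, the second term contributes to $\mathrm E\|\tilde w_{k,i}\|^2$ the amount

$$\sigma^{-2}\sum_{j\le i}\lambda^{2(i-j)}\sum_s\mathrm E\|Q_su_{s,j}^T\|^2\le\frac{\beta^2(\mathrm E\|u\|^4)^{1/2}}{1-\lambda^2}\,\sigma^2\gamma_k=:\kappa'\sigma^2\gamma_k .$$

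The support of $C$ played no role in this bound. We have proved the following.

**Lemma 2** *Under Assumption 1 alone, diffusion RLS and the clustered scheme satisfy, for all admissible weights,*

$$\liminf_{i\to\infty}\mathrm E\|\tilde w_{k,i}\|^2\ge\kappa\sigma^2\gamma_k .$$

*If the regressors are Gaussian, then $\limsup_i\mathrm E\|\tilde w_{k,i}\|^2$ is at most $\kappa'\sigma^2\gamma_k$ for the clustered scheme, and at most $\kappa'\sigma^2/n$ for the two-hop estimate. The positive constants $\kappa$ and $\kappa'$ depend only on $\lambda$ and the law of the regressors.*

## 3. THE WEIGHT SELECTION ALGORITHM

By Lemmas 1 and 2, the aim is to make every $\gamma_k$ small. A simple rule is to make each column of $C$ uniform on its neighborhood and let each node copy the member of $\mathcal N_k$ with the largest neighborhood. Since $|\mathcal B_k|\le\max_{l\in\mathcal N_k}|\mathcal N_l|^2$, this gives $\gamma_k\le n^{-1/2}$.

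To do better, a node needs its neighbors to draw on nearly disjoint sets of measurements. A neighbor has only one column of $C$, however, and different nodes want different sets from it. Our construction lets each neighbor either work for one of these nodes or average the measurements of the nodes that compete for it.

Let $m\ge2$ be an integer with $m^3\le n$, and put

$$L=8\ln m,\qquad h=\frac{m^2}{160L}.$$

We will obtain $\gamma_k\le1/h$. This is automatic if $h\le1$, so assume that $h>1$. Then $m>70$ and $m/L>1$.

Call $l$ a *hub* if $|\mathcal N_l|\ge h$. Let $\mathcal K$ be the set of nodes $k$ for which $\mathcal N_k$ contains no hub. For each $k\in\mathcal K$, select $m^3$ nodes of $\mathcal B_k$ and split them into disjoint sets $U_{k,l}\subseteq\mathcal N_l$, $l\in\mathcal N_k$. Define $\alpha_{k,l}=|U_{k,l}|/m^3$, with $\alpha_{k,l}=0$ for $l\notin\mathcal N_k$. Then

$$\sum_l\alpha_{k,l}=1,\qquad |U_{k,l}|<h .$$

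Among the nodes $k\in\mathcal K$ with $\alpha_{k,l}>0$, let $T_l$ consist of the $m$ with the largest values of $\alpha_{k,l}$. Ties are broken arbitrarily, and all such nodes are taken if there are fewer than $m$. Note that $T_l\subseteq\mathcal N_l$, that $T_l$ is empty for a hub, and that

$$\alpha_{k,l}>0,\ k\notin T_l\quad\Longrightarrow\quad |T_l|=m\ \text{ and }\ \alpha_{k',l}\ge\alpha_{k,l}\ \text{ for all }k'\in T_l .\tag{6}$$

The *overlap* of $k\in\mathcal K$ with $k'\in\mathcal K$ is

$$O_{k,k'}=\sum_{l:\,k'\in T_l}\min(\alpha_{k,l},\alpha_{k',l}).$$

It satisfies $0\le O_{k,k'}\le1$ and $\sum_{k'}O_{k,k'}\le m$. Call $k$ *crowded* if $\sum_{k'}O_{k,k'}^2>2L$.

> **Weight Selection Algorithm**
>
> 1. *Hubs.* For each hub $l$, make $Ce_l$ uniform on $\mathcal N_l$. For each $k\notin\mathcal K$, set $Ae_k=e_l$ for some hub $l\in\mathcal N_k$.
>
> 2. *Priorities.* Choose numbers $W_k\ge1$, $k\in\mathcal K$, such that
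>
>    (a) $\sum_{k\in T_l}W_k\le5m$ for every $l$;
>
>    (b) every crowded $k$ has some $k'$ with $W_{k'}O_{k,k'}\ge1$.
>
>    Call $k$ *sponsored* if $W_{k'}O_{k,k'}\ge1/2$ for some $k'$, and fix one such $k'$ as its sponsor.
>
> 3. *Data sharing.* Independently, each $l$ with $T_l\neq\emptyset$ *works for* $k'\in T_l$ with probability $W_{k'}/(10m)$. In that case $Ce_l$ is uniform on $U_{k',l}$. With the remaining probability, $l$ is *free* and $Ce_l$ is uniform on $T_l$. Any column not yet defined is $Ce_l=e_l$.
>
> 4. *Combination.* If $k$ has sponsor $k'$, give score $|U_{k',l}|$ to each $l\in\mathcal N_k$ that works for $k'$. If $k\in\mathcal K$ is unsponsored, give score $|U_{k,l}|$ to each free $l\in\mathcal N_k$ with $k\notin T_l$. All other scores are zero. Let $X_k$ be the total score, and set $A_{l,k}$ equal to the score of $l$ divided by $X_k$.

Section 4.3 shows that Step 2 is feasible and that Step 3 has an outcome in which every $X_k$ is large. The weights are chosen once and do not depend on the data, so the message lengths are those of [1].

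Correlating choices through random priorities is a familiar device in graph partitioning [10], and the local lemma was applied to fair allocation in [11]. We borrow both ideas.

## 4. ANALYSIS

### 4.1. Doubly Stochastic Data Sharing

We first show that the condition $C\mathbb 1=\mathbb 1$ can remove almost all of the gain. Take $H\ge1$ *central* nodes, $2H$ *relays* and $2H$ *leaves*. Join each relay to all central nodes and to a leaf of its own. Then $N=5H$ and $n=H+2$.

Let $A$ and $C$ be admissible with $C\mathbb 1=\mathbb 1$. For a relay $l$, let $x_l$ be the total weight that $Ce_l$ places on central nodes. The $H$ central rows of $C$ each sum to one, so the average of $x_l$ over the relays is at most $1/2$.

Let $k$ be the leaf attached to $l$. Then $\mathcal N_k=\{k,l\}$, so $CAe_k$ has mass at least $1-x_l$ on these two nodes. Hence $\gamma_k\ge(1-x_l)^2/2$. By convexity, the average of $\gamma_k$ over the leaves is at least $1/8$. The leaves are two fifths of the network, so $\bar\gamma\ge1/20$.

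Now drop the row-sum condition. Make each $Ce_l$ uniform on $\mathcal N_l$. Let each leaf copy its relay, and let every other node keep its own estimate. Then $\gamma_k\le1/(H+2)$ for all $k$. For these weights diffusion RLS and the clustered scheme give the same $w_{k,i}$, because $w_{l,i}=\psi_{l,i}$ at every node whose estimate is used. Combining these facts with Lemmas 1 and 2 gives our first result.

**Theorem 1** *For every multiple $N$ of five, there is a network with $n>N/5$ on which*

- *all admissible weights with $C\mathbb 1=\mathbb 1$ have $\bar\gamma\ge1/20$;*
- *some admissible weights have $\max_k\gamma_k\le5/N$.*

*Under Assumptions 1 and 2, the average MSD is at least $(1-\lambda^2)N/20$ times the global MSD in the first case, and at most five times the global MSD in the second. Under Assumption 1 alone, with Gaussian regressors, the average MSD of (1) is asymptotically at least $\kappa\sigma^2/20$ in the first case and at most $5\kappa'\sigma^2/N$ in the second.*

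The first case includes the Metropolis and degree-proportional weights simulated in [1].

### 4.2. A Lower Bound for All Admissible Weights

We next build networks on which a node can be useful to many of its neighbors only by using few measurements.

**The network.** Let $p$ be a prime, let $r\ge3$, and put $q=p^{r-1}$. Regard $\mathbb F_p$ as a subfield of $\mathbb F_q$. Let $\mathcal D\subset\mathbb F_p^r$ contain one nonzero vector from each one-dimensional subspace, and put $b=|\mathcal D|$. Distinct elements of $\mathcal D$ are also linearly independent over $\mathbb F_q$.

For each $a\in\mathcal D$, exactly $b'=(q-1)/(p-1)$ elements $y\in\mathcal D$ satisfy $a\cdot y=0$. We have $b=q+b'=pb'+1$, and therefore

$$q<b<2q,\qquad b'\le\frac{2q}{p},\qquad\frac{b'}{b}\ge\frac{2}{3p}.\tag{7}$$

There are three kinds of nodes:

- the $q^r$ *points* $x\in\mathbb F_q^r$;
- the $bq^{r-1}$ *lines* $x+\mathbb F_qa$ with direction $a\in\mathcal D$;
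- the $bq^2$ *hyperplane nodes*, consisting of $q$ copies of each hyperplane $\{x:x\cdot y=t\}$ with normal $y\in\mathcal D$ and $t\in\mathbb F_q$.

Join each point to the lines and hyperplane nodes that contain it. There are no other edges. Then $q^r\le N\le5q^r$, and at least a third of the nodes are lines.

We check that $n\ge q^3$.

- The $r$ coordinates of a difference of two points are dependent over $\mathbb F_p$, because $\mathbb F_q$ has dimension $r-1$. So any two points lie on a common hyperplane, and a point reaches all $q^r$ points in two hops. This also shows that the network is connected.
- A hyperplane node reaches all $(b-1)q^2\ge q^3$ hyperplane nodes with a different normal.
- A line with direction $a$ reaches all $q^3$ hyperplane nodes with $a\cdot y\ne0$. We call these *transversal* to the line. Each contains exactly one point of the line.

**A spectral inequality.** Let $E$ be the symmetric $b\times b$ matrix with $E_{a,y}=1$ if $a\cdot y=0$, and $E_{a,y}=0$ otherwise. Two distinct rows share $b''=(p^{r-2}-1)/(p-1)$ ones, and $b'-b''=q/p$. Thus $E\mathbb 1=b'\mathbb 1$ and $E^2=(q/p)I+b''\mathbb 1\mathbb 1^T$. For every $c\in\mathbb R^{\mathcal D}$, it follows that

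$$\sum_{a\in\mathcal D}\Big(\sum_{y:\,a\cdot y=0}c(y)-\frac{b'}b\sum_yc(y)\Big)^2\le\frac qp\|c\|^2 .\tag{8}$$

**What one point can do.** Fix admissible $A$ and $C$. For a line $k$, define a vector $\phi_k$ that equals

- $1$ on the points and lines in $\mathcal B_k$;
- $p$ on the hyperplane nodes that contain $k$;
- $0$ elsewhere.

The first group has $1+qb\le2q^2$ members, and the second has $b'q\le2q^2/p$. Every other member of $\mathcal B_k$ is transversal to $k$. In particular,

$$\|\phi_k\|^2\le2q^2+2pq^2\le3pq^2.\tag{9}$$

Say that a point $x$ on $k$ *serves* $k$ if $\phi_k^TCe_x\le1/8$.

For $y\in\mathcal D$, let $c_x(y)$ be the total weight that $Ce_x$ places on the $q$ copies of the hyperplane through $x$ with normal $y$. If $x$ serves a line $k$ with direction $a$, then

$$\sum_{a\cdot y\ne0}c_x(y)\ge\frac78,\qquad\sum_{a\cdot y=0}c_x(y)\le\frac1{8p}.\tag{10}$$

For such a pair, put $f_{x,k}=\sum_{a\cdot y\neq0}c_x(y)^2>0$. We claim that every point $x$ satisfies

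$$\sum_{k\text{ served by }x}\frac1{f_{x,k}}\le32pq .\tag{11}$$

To prove this, let $\theta>0$ and $c^\theta(y)=\min(c_x(y),\theta)$. Suppose that $x$ serves $k$ and $f_{x,k}\le\theta$. For $t\ge0$ we have $t-\min(t,\theta)\le t^2/(4\theta)$. The truncation therefore removes at most $1/4$ from the first sum in (10), so $\sum_yc^\theta(y)\ge5/8$. By (7) and (10),

$$\frac{b'}b\sum_yc^\theta(y)-\sum_{a\cdot y=0}c^\theta(y)\ge\frac5{12p}-\frac1{8p}>\frac1{4p}.$$

Different lines through $x$ have different directions. Applying (8) to $c^\theta$ thus gives

$$\#\{k\text{ served by }x:\ f_{x,k}\le\theta\}\le16pq\sum_y\min(c_x(y),\theta)^2 .$$

Multiply by $\theta^{-2}$ and integrate over $\theta>0$. The left side becomes the sum in (11). On the right, $\int_0^\infty\min(t,\theta)^2\theta^{-2}\,d\theta=2t$ and $\sum_yc_x(y)\le1$. This proves (11).

**What one line receives.** Let $k$ be a line, let $z=CAe_k$, and let $R_k$ be the sum of $1/f_{x,k}$ over the points that serve $k$. There are two cases.

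If $\phi_k^Tz\ge1/16$, then (9) and the Cauchy–Schwarz inequality give $\gamma_k\ge1/(768pq^2)$.

Suppose instead that $\phi_k^Tz<1/16$. Every $l\in\mathcal N_k$ that is not a serving point has $\phi_k^TCe_l>1/8$. This includes $l=k$, for which the value is one. Hence the serving points carry more than half of the weight of $Ae_k$.

A transversal node $s$ is adjacent to exactly one member $x$ of $\mathcal N_k$, so $z_s=C_{s,x}A_{x,k}$. We apply Cauchy–Schwarz first to the $q$ copies of each hyperplane and then to the serving points:

$$\gamma_k\ge\frac1q\sum_{x\text{ serves }k}A_{x,k}^2f_{x,k}\ge\frac1{4qR_k}.$$

In both cases,

$$1/\gamma_k\le768pq^2+4qR_k .$$

There are at least as many lines as points, so by (11) the average of $R_k$ over the lines is at most $32pq$. The average of $1/\gamma_k$ over the lines is then at most $896pq^2$. By convexity, the average of $\gamma_k$ over the lines is at least $1/(896pq^2)$. Since the lines are at least a third of the nodes, we obtain the following.

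**Theorem 2** *For every prime $p$ and every $r\ge3$, with $q=p^{r-1}$, there is a network with $q^r\le N\le5q^r$ and $n\ge q^3$ on which all admissible weights satisfy*

$$\boxed{\ \bar\gamma\ge\frac1{2700\,p\,q^2}\ }$$

*In particular, $p=2$ gives $\bar\gamma\ge n^{-2/3}/5400$. The choice $r=3$ gives $n\ge N/5$ and $\bar\gamma\ge N^{-5/6}/2700$.*

By Lemma 1, the networks with $r=3$ force an average MSD of at least $(1-\lambda^2)N^{1/6}/2700$ times the global MSD. On the same networks, the two-hop estimate is within a factor of five of the global solution.

### 4.3. Performance of the Proposed Weights

We use two standard tools [9].

*Local lemma.* Consider finitely many events determined by independent random variables. Suppose that each has probability at most $\varepsilon$ and shares variables with at most $\Delta$ of the others. If $e\varepsilon(\Delta+1)\le1$, then with positive probability none of them occurs.

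*Chernoff bounds.* If $X$ is a sum of independent variables in $[0,t]$ and $\mathrm EX=\mu$, then

$$\mathrm E\,e^{X/t}\le e^{(e-1)\mu/t},\qquad\Pr(X<\mu/2)\le e^{-\mu/(8t)} .$$

Recall that $e^{-L}=m^{-8}$, $m>70$ and $h\le m^2$. For $k\in\mathcal K$, every $l\in\mathcal N_k$, including $k$ itself, has $|\mathcal N_l|<h$.

**Step 2 is feasible.** Let $\xi_k$ be independent and uniform on $(0,1)$, and set

$$W_k=\min(\xi_k^{-1/2},\,m/L).$$

Then $W_k\ge1$, $\mathrm EW_k\le2$, and $\Pr(W_k\ge1/t)=t^2$ for $L/m\le t\le1$.

For condition (a), the sum $\sum_{k\in T_l}LW_k/m$ has terms in $[0,1]$ and mean at most $2L$. It exceeds $5L$ with probability at most $e^{2(e-1)L-5L}\le e^{-L}$.

For condition (b), let $k$ be crowded. The overlaps smaller than $L/m$ contribute at most $(L/m)\,m=L$ to $\sum_{k'}O_{k,k'}^2$. The other overlaps therefore contribute more than $L$. So (b) fails at $k$ with probability at most

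$$\prod_{k':\,O_{k,k'}\ge L/m}(1-O_{k,k'}^2)\le e^{-L}.$$

Each of these failure events involves at most $hm\le m^3$ priorities. Each priority occurs in at most $h$ events of the first type and $h^2$ of the second. We may thus take $\Delta=2m^7$ and $\varepsilon=m^{-8}$, and the local lemma gives priorities that satisfy (a) and (b). Fix these priorities.

**The total scores are large.** By (a), the probabilities in Step 3 are well defined, and each $l$ with $T_l\ne\emptyset$ is free with probability at least $1/2$.

If $k$ has sponsor $k'$, then

$$\mathrm EX_k=\frac{W_{k'}}{10m}\sum_{l\in\mathcal N_k:\,k'\in T_l}m^3\alpha_{k',l}\ \ge\ \frac{m^2}{10}W_{k'}O_{k,k'}\ \ge\ \frac{m^2}{20}.$$

If $k$ is unsponsored, then $O_{k,k}<1/2$, because $W_k\ge1$. Since $O_{k,k}=\sum_{l:\,k\in T_l}\alpha_{k,l}$, the nodes $l$ with $k\notin T_l$ carry more than half of $\sum_l\alpha_{k,l}$. Those with $\alpha_{k,l}>0$ have $T_l\neq\emptyset$ by (6), so $\mathrm EX_k\ge m^3/4$.

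In both cases $X_k$ is a sum of independent variables in $[0,h]$ with mean at least $m^2/20$. Therefore

$$\Pr(X_k<\mathrm EX_k/2)\le e^{-m^2/(160h)}=m^{-8}.$$

This event depends only on the choices made in $\mathcal N_k$, so it shares variables with at most $h^2\le m^4$ others. By the local lemma, Step 3 has an outcome in which $X_k\ge\mathrm EX_k/2$ for all $k\in\mathcal K$. Fix this outcome. The resulting weights are admissible.

**Every $\gamma_k$ is small.** There are three cases.

If $k\notin\mathcal K$, then $CAe_k$ is uniform on the neighborhood of a hub, and $\gamma_k\le1/h$.

If $k$ has sponsor $k'$, then the sets $U_{k',l}$ are disjoint. Hence $CAe_k$ is uniform on $X_k$ nodes, and $\gamma_k=1/X_k\le40/m^2\le1/h$.

If $k\in\mathcal K$ is unsponsored, then $X_k\ge m^3/8$, so $A_{l,k}\le8\alpha_{k,l}$. Every $l$ with $A_{l,k}>0$ is free and satisfies the hypothesis of (6). Its column $Ce_l$ therefore equals $1/m$ on $T_l$, and $\alpha_{k,l}=\min(\alpha_{k,l},\alpha_{k',l})$ for $k'\in T_l$. Thus $CAe_k$ is supported on $\mathcal K$, with

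$$(CA)_{k',k}\le\frac8m\,O_{k,k'} .$$

By (b), an unsponsored node is not crowded. It follows that $\gamma_k\le128L/m^2\le1/h$.

Since $1/h=1280\ln m/m^2$, we have established the following.

**Theorem 3** *Let $m\ge2$ be an integer. Every network with $n\ge m^3$ has admissible weights for which*

$$\boxed{\ \max_k\gamma_k\le\frac{1280\ln m}{m^2}\ }$$

## 5. COMPARISON OF THE BOUNDS

Let $n_0\ge8$, and consider all networks with $n\ge n_0$. Let $\Gamma(n_0)$ be the supremum over these networks of the infimum of $\max_k\rho_k$ over admissible weights.

For a lower bound, apply Theorem 2 with $p=2$ and $q\ge4$ the smallest power of two such that $q^3\ge n_0$. Then $q\le2n_0^{1/3}$. For an upper bound, apply Theorem 3 with $m=\lfloor n_0^{1/3}\rfloor\ge n_0^{1/3}/2$. Lemmas 1 and 2 then give the main conclusion.

**Corollary 1** *Under Assumptions 1 and 2, for $0<\lambda<1$ and $n_0\ge8$,*

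$$\boxed{\ \frac{1-\lambda^2}{21600}\,n_0^{-2/3}\ \le\ \Gamma(n_0)\ \le\ 1707\,n_0^{-2/3}\ln n_0\ }$$

*The same bounds hold with the network average in place of the maximum over nodes.*

*Under Assumption 1 alone, the lower bound of order $n_0^{-2/3}$ holds for the asymptotic MSD of both diffusion RLS and the clustered scheme. The upper bound of order $n_0^{-2/3}\ln n_0$ holds for the clustered scheme with Gaussian regressors. The constants in these two statements depend only on $\lambda$, $\sigma^2$ and the law of the regressors.*

For fixed $\lambda$, the gains that can be guaranteed in the steady-state model compare as follows.

| Scheme | Worst-case gain |
|---|---|
| Diffusion RLS, best weights with $C$ doubly stochastic | order $1$ |
| Diffusion RLS, best admissible weights | between orders $n^{2/3}/\ln n$ and $n^{2/3}$ |
| Two-hop estimate, with long messages | at least $n$ |

These results have some limitations. The lower bounds carry the factor $1-\lambda^2$, so they do not conflict with results such as [4, 5], where adaptation slows down on a fixed network. They use the nonnegativity of the weights. The constants in Theorems 2 and 3 are large, and the networks that attain the exponent $2/3$ have $n^{O(\log n)}$ nodes, so these two theorems should be read as scaling laws. Finally, for recursion (1) with general weights, our upper bound relies on Assumption 2.

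## 6. CONCLUSIONS

We have bounded how far diffusion RLS can be improved by choosing nonnegative weights, for a fixed forgetting factor and identical node statistics. In the steady-state model, doubly stochastic data sharing can cost a factor proportional to the network size. Releasing the row sums raises the gain that can be guaranteed from a constant to $n^{2/3}$, up to a logarithm, and no choice of weights improves this exponent. Both lower bounds on the MSD persist for the actual recursion with i.i.d. regressors. For networks with $n\ge N/5$, the worst-case loss of the best weights against the global solution lies between orders $N^{1/6}$ and $N^{1/3}\ln N$ in the same model. Its exact order remains open.
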